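\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fc}{\mathfrak{c}}
\numberwithin{equation}{section}

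\begin{document}

\title{The exact penalization error in martingale optimal transport and related hedging problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact asymptotic error of the penalization method of Eckstein and Kupper for two-marginal transport problems with martingale or other moment constraints. For $L^p$ penalties, the rescaled error converges for every twice continuously differentiable payoff, in every dimension, without any assumption on the optimizers. The limit is the value of a zero-sum game between the optimal couplings and the optimal hedges. For the exponential penalty we obtain a two-term expansion under a growth condition. We compute the constants for the left-curtain coupling and for the martingale example of Eckstein and Kupper, where the $L^2$ error has order $\gamma^{-2/3}$ in the penalty factor $\gamma$.
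\end{abstract}

\section{Introduction}

This paper is about the error that is made when a hedging problem
\[
\phi(f)=\inf_{\substack{h\in\cH:\\ h\ge f}}\int h\,d\mu_0=\max_{\nu\in\cQ}\int f\,d\nu
\]
is replaced by its penalized version
\[
\phi_{\theta,\gamma}(f)=\inf_{h\in\cH}\Big\{\int h\,d\mu_0+\frac1\gamma\int\beta\big(\gamma(f-h)\big)\,d\theta\Big\}.
\]
Here $\cH$ is a linear space of hedges, $\cQ$ is the set of probability measures that agree with $\mu_0$ on $\cH$, $\theta$ is a reference probability measure and $\beta$ is a convex penalty function with conjugate $\beta^*$. Put $\cI(\nu)=\int\beta^*(d\nu/d\theta)\,d\theta$ if $\nu\ll\theta$, and $\cI(\nu)=\infty$ otherwise. The main theorem of Eckstein and Kupper \cite[Theorem 2.2]{EK} states that, if $\phi$ is continuous from above and $\cI$ is finite somewhere on $\cQ$, then for bounded continuous $f$
\begin{equation}\label{eq:EK}
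\phi_{\theta,\gamma}(f)=\max_{\nu\in\cQ}\Big\{\int f\,d\nu-\frac1\gamma\cI(\nu)\Big\},
\qquad
-\frac{\beta(0)}\gamma\le\phi(f)-\phi_{\theta,\gamma}(f)\le\varepsilon+\frac1\gamma\cI(\nu_\varepsilon),
\end{equation}
where $\nu_\varepsilon\in\cQ$ is any $\varepsilon$-optimizer of $\phi(f)$. Optimal measures are typically singular with respect to $\theta$. Then $\cI(\nu_\varepsilon)$ blows up as $\varepsilon\to0$, and \eqref{eq:EK} leaves the size of the error open.

We replace these inequalities by an asymptotic identity. For martingale transport between irreducible marginals on $\R^d$ and the penalty $\beta(t)=t_+^2/2$, for instance, it reads
\begin{equation}\label{eq:intro}
\lim_{\gamma\to\infty}\gamma^{\frac2{d+2}}\big(\phi(f)-\phi_{\theta,\gamma}(f)\big)
=c_d\min_{\nu}\sup_{h}\int\bigg(\frac{\nu_x(\{y\})\sqrt{\det D_y^2(h-f)(x,y)}}{\rho(y)}\bigg)^{\frac2{d+2}}\nu(dx,dy).
\end{equation}
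In this formula $\theta$ is the product of the marginals, $\rho$ is the density of the second marginal, $c_d$ is explicit, and $\nu$ and $h$ run through the optimal couplings and the optimal hedges of $\phi(f)$.

\paragraph{Summary of the approach}
The usual upper bound for the error is obtained by smoothing an optimal coupling at a scale $\delta$ and then restoring its marginals. Under a martingale constraint this meets an obstacle. Smoothing raises the second marginal in convex order by an amount of order $\delta^2$, which is the order of the error itself, and undoing it can change the constant.

We therefore never restore the marginals of the smoothed coupling. We use it only to test almost optimal hedges of the penalized problem. These hedges are uniformly semiconvex and converge along subsequences to an optimal hedge $h^*$. Weak convergence of their Hessians then bounds the error from above by the integral in \eqref{eq:intro} at $(\nu,h^*)$, for every optimal $\nu$. Conversely, if $\nu^*$ is a cluster point of the penalized optimal couplings, the error is bounded from below by the integral at $(\nu^*,h)$, for every optimal $h$. Hence $(\nu^*,h^*)$ is a saddle point, and the limit exists because all saddle points have the same value.

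\paragraph{Related literature}
For transport without further constraints, orders of convergence are given in \cite{CPT,EN}. Exact constants were found by Pal \cite{Pal} and Conforti and Tamanini \cite{CT} for the entropy, and by Garriz-Molina, Gonz\'alez-Sanz and Mordant \cite{GGM} for the quadratic penalty. The closest result is due to Cardoso-Perell\'o, Gonz\'alez-Sanz and Nutz \cite{CGN}. They treat all power penalties and the entropy, for the quadratic cost and a uniformly convex $C^2$ Brenier potential with bounded Hessian. Entropic expansions that select among several optimal plans are proved by Nenna, Pass, Pegon and Tocquec \cite{NPPT} for non-degenerate costs, and by Nutz and Zhong \cite{NZ} for the distance cost.

Less is known under martingale constraints, and the results we know of concern the entropy. De March \cite{DM} obtains a duality gap of size $d/(2\gamma)$ under strong hypotheses. Carlier, Malamut and Sylvestre \cite{CMS} prove dual attainment and an error bound $O(\gamma^{-1}\log\gamma)$ for moment constraints that satisfy a Slater condition. Chen, Xu and Zhang \cite{CXZ} give bounds when a marginal constraint is relaxed as well.

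Several of our tools come from these works. The Gaussian and Barenblatt profiles are those of \cite{Pal,GGM,CGN}, and our lower bound follows the duality argument of \cite{GGM,CGN}. Minty's change of variables \cite{Minty} was used for entropic rates in \cite{CPT}. The use of a Slater condition to obtain bounded hedges, and its link to irreducibility, are from \cite{CMS}.

\paragraph{Contribution}
To our knowledge, Theorem \ref{thm:main} gives the first exact constants for the value of penalized martingale transport, for any penalty, and the first sharp rate for the $L^2$ penalty used in most computations of \cite{EK}. It covers general moment constraints and non-product reference measures. For $L^p$ penalties it needs no twist or non-degeneracy of the payoff, and no uniqueness or regularity of the optimizers. The maximization over hedges in \eqref{eq:intro} cannot be dropped: in Section \ref{sec:max}, a smooth optimal hedge gives the wrong constant although the optimal coupling is unique. We also obtain a selection principle, and a correction that removes the leading error without knowledge of the constant.

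The setting is narrower than that of \eqref{eq:EK}. We work with two compactly supported marginals, the second of which has a density. For the exponential penalty, the lower bound requires a growth condition, which we verify for the left-curtain coupling from assumptions on the data.

\paragraph{Structure of the paper}
Section \ref{sec:main} states the general result. Section \ref{sec:mot} specializes it to martingale transport, and Section \ref{sec:ex} contains examples. The proofs are in Section \ref{sec:proofs}, and the standard facts they use are listed in Appendix \ref{app}.

\section{Exact error of regularized hedging functionals}\label{sec:main}

Let $S$ be a compact metric space with a probability measure $\mu_1$. Let $\mu_2(dy)=\rho(y)\,dy$ be a probability measure on $\R^d$ whose support lies in the interior of a closed ball $B$. Put $\mathcal X=S\times B$ and $P=\mu_1\otimes\mu_2$. We write $\Pi(\mu_1,\mu_2)$ for the set of couplings and $\nu(dx,dy)=\mu_1(dx)\nu_x(dy)$ for their disintegrations. Let $C^{0,2}$ be the space of functions on $\mathcal X$ that are jointly continuous together with their first two derivatives in $y$. The hedges are
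\[
\cH=\big\{h(x,y)=v(y)+g(x)\cdot a(x,y)+\lambda\cdot e(x,y):\ v\in C(B),\ g\in C(S;\R^N),\ \lambda\in\R^M\big\},
\]
where $a=(a_1,\dots,a_N)$ and $e=(e_1,\dots,e_M)$, $M\ge0$, have components in $C^{0,2}$. We require that $a_1=1$ and that $a_1(x,\cdot),\dots,a_N(x,\cdot)$ are linearly independent in $L^2(\mu_2)$ for each $x$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The reference measure is $\theta=rP$ with a strictly positive $r\in C^{0,2}$. The pricing measure $\mu_0\in\Pi(\mu_1,\mu_2)$ has a $P$-density that is bounded and bounded away from zero.
\end{assumption}

Since $\mu_0$ can be replaced by any element of $\cQ$, the second part only asks that $\cQ$ contains one such measure. As $\mathcal X$ is compact, $\phi$ is continuous from above and \eqref{eq:EK} applies.

\begin{example}\label{ex:basic}
The setting contains the two-marginal versions of the three problems in \cite[Example 2.1]{EK}.
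\begin{itemize}
\item[(a)] Optimal transport: $a=1$, $M=0$ and $\mu_0=P$.
\item[(b)] Martingale optimal transport: $S\subset\R^d$, $a(x,y)=(1,y-x)$, $M=0$ and $\mu_0$ is a martingale coupling. Lemma \ref{lem:irr} provides a suitable $\mu_0$.
\item[(c)] Transport with additional constraints $\int e\,d\nu=c$, where $a=1$. A suitable $\mu_0$ exists if $c$ is an interior point of $\{\int e\,d\nu:\nu\in\Pi(\mu_1,\mu_2)\}$. Indeed, by block approximation and mixing with $P$, the couplings whose density is bounded and bounded away from zero form a weakly dense convex subset of $\Pi(\mu_1,\mu_2)$.
\end{itemize}
\end{example}

\subsection{The limiting functional}

We consider both families of penalty functions from \cite{EK}, and attach a function $F$ on $[0,\infty)$ to each.
\begin{itemize}
\item[(a)] The \emph{$L^p$ penalty} is $\beta(t)=t_+^p/p$ with $p>1$, so that $\beta^*(t)=t^q/q$ with $q=p/(p-1)$. We put
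\[
\sigma=p-1+\frac d2,\qquad\alpha=\frac{p-1}\sigma,\qquad
F(\tau)=\frac{\sigma}{\sigma+1}\Big(\frac{\Gamma(\sigma+1)}{\Gamma(p)}\,\tau\Big)^{1/\sigma}.
\]
We always assume $\sigma>1$. This only excludes the case $d=1$, $p\le3/2$.
\item[(b)] The \emph{exponential penalty} is $\beta(t)=\exp(t-1)$, so that $\beta^*(t)=t\log t$. We put $F(\tau)=\log\tau$.
\end{itemize}
In both cases $\cI$ is nonnegative and strictly convex. We denote the unique maximizer in \eqref{eq:EK} by $\nu_\gamma$.

Fix $f\in C^{0,2}$. Let $\cQ^*$ be the set of maximizers of $\int f\,d\nu$ over $\cQ$. Let $\cH^*$ be the set of \emph{optimal hedges}: the functions $h=v+g\cdot a+\lambda\cdot e$, with $v\in C(B)$ semiconvex and $g$ bounded and Borel, such that
\[
h(x,\cdot)\ge f(x,\cdot)\ \text{ on $B$ for $\mu_1$-a.e.\ }x,\qquad\int h\,d\mu_0=\phi(f).
\]
Let $\nu\in\cQ^*$ and $h\in\cH^*$. Then $h=f$ holds $\nu$-a.s. By Alexandrov's theorem, $A_h=D_y^2(h-f)$ exists and is positive semidefinite $\nu$-a.s. We define
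\begin{equation}\label{eq:J}
\tau_{\nu,h}(x,y)=\frac{\nu_x(\{y\})\sqrt{\det A_h(x,y)}}{(2\pi)^{d/2}\,r(x,y)\rho(y)},\qquad
J(\nu,h)=\int F(\tau_{\nu,h})\,d\nu .
\end{equation}
For large $L$, the function $W=v+L|y|^2/2$ is convex and $A_h\le D^2W$. Hence, by (A1) in the appendix, $\int\tau_{\nu,h}\,d\nu\le C\int_{\supp\mu_2}\sqrt{\det D^2W}\,dy<\infty$. It follows that $F(\tau_{\nu,h})^+$ is $\nu$-integrable, so $J$ takes values in $[-\infty,\infty)$.

For the exponential penalty we need the following condition on the growth of $h-f$. It holds, for example, if $\theta(h-f\le t)\le Ct^{d/2}$ for some $h\in\cH^*$ and all $t>0$.
\begin{description}
\item[Condition (G):] There is $h\in\cH^*$ such that the family $(\log^+Z_\gamma)_{\gamma>0}$ is uniformly $\mu_1$-integrable, where
\[
Z_\gamma(x)=\gamma^{d/2}\int\exp\big(-\gamma(h-f)(x,y)\big)\,\mu_2(dy).
\]
\end{description}

\subsection{Expansion of the regularized functional}

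\begin{theorem}\label{thm:main}
Let $f\in C^{0,2}$. Then $\cH^*$ is nonempty. Suppose that $\beta$ is an $L^p$ penalty, or that $\beta$ is the exponential penalty and Condition (G) holds. Then $J$ has a saddle point, and its value
\[
\fc=\min_{\nu\in\cQ^*}\sup_{h\in\cH^*}J(\nu,h)=\max_{h\in\cH^*}\inf_{\nu\in\cQ^*}J(\nu,h)
\]
is finite. As $\gamma\to\infty$,
\begin{equation}\label{eq:main}
\phi(f)-\phi_{\theta,\gamma}(f)=
\begin{cases}
(\fc+o(1))\,\gamma^{-\alpha}&\text{for the $L^p$ penalty},\\[1mm]
\big(\frac d2\log\gamma+\fc+o(1)\big)\,\gamma^{-1}&\text{for the exponential penalty}.
\end{cases}
\end{equation}
Every weak cluster point of $(\nu_\gamma)$ is the first component of a saddle point. If there is a saddle point $(\nu^*,h^*)$ with $\tau_{\nu^*,h^*}>0$ $\nu^*$-a.s., which is automatic in the exponential case, then $\nu_\gamma\to\nu^*$ weakly.
\end{theorem}

\begin{remark}
For $L^p$ penalties, $\fc$ vanishes for degenerate payoffs such as $f=0$. It is positive in Theorem \ref{thm:lc} and, in every dimension, in Section \ref{sec:simplex}. So the exponent $\alpha$ is optimal. For $d=1$ and $p<3/2$, the rescaled error can diverge already in classical transport \cite[Theorem 2.1(iii) and Remark 2.3(iii)]{CGN}; the exponent called $p$ there is our $q$.
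\end{remark}

The method of \cite{EK} produces two numbers, the dual value $\phi_{\theta,\gamma}(f)$ and the primal value $\int f\,d\nu_\gamma$. For $L^p$ penalties, a fixed linear combination of them cancels the leading error.

\begin{proposition}\label{prop:primal}
Under the assumptions of Theorem \ref{thm:main},
\[
\phi(f)=\int f\,d\nu_\gamma+
\begin{cases}
\frac{d}{2(p-1)}\big(\int f\,d\nu_\gamma-\phi_{\theta,\gamma}(f)\big)+o(\gamma^{-\alpha})&\text{for the $L^p$ penalty},\\[1mm]
\frac d{2\gamma}+o(\gamma^{-1})&\text{for the exponential penalty}.
\end{cases}
\]
\end{proposition}

For classical transport with quadratic cost, the second formula appears in \cite{MS}.

\section{Martingale optimal transport}\label{sec:mot}

In this section $\mu_1$ and $\mu_2$ are in convex order, $S=\supp\mu_1\subset\R^d$, and $\cQ$ is the set of their martingale couplings, as in Example \ref{ex:basic}(b).

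\subsection{Irreducible marginals}

Let $\Omega$ be the interior of the convex hull of $\supp\mu_2$. For the rest of the section we assume the following.

\begin{assumption}\label{ass:irr}
One has $S\subset\Omega$, and $\int\psi\,d\mu_1<\int\psi\,d\mu_2$ for every convex $\psi\colon\Omega\to\R$ that is not affine.
\end{assumption}

By Jensen's inequality, the second part holds if some martingale coupling is equivalent to $P$. So the assumption covers the irreducible and non-degenerate pairs of \cite[Definitions 2.2 and 2.4]{CMS}. The next lemma is a variant of \cite[Theorem 2.9]{CMS}.

\begin{lemma}\label{lem:irr}
There is a martingale coupling whose $P$-density is bounded and bounded away from zero. In particular, Theorem \ref{thm:main} applies.
\end{lemma}

\subsection{Explicit constants}

Where mass is split among the vertices of a simplex, $A_h$ can be read off from the coupling. The proof is an almost everywhere version of the first order conditions used in \cite{HLT}.

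\begin{proposition}\label{prop:hess}
Let $\mu_1$ be absolutely continuous, $f\in C^2(\R^{2d})$ and $\nu\in\cQ^*$. Let $T_0,\dots,T_d$ be Borel maps from a Borel set $S_1\subset S$ to $B$ that are approximately differentiable a.e. Suppose that, for $x\in S_1$, the points $T_0(x),\dots,T_d(x)$ are affinely independent atoms of $\nu_x$. Let $\ell_x\colon\R^d\to\R^d$ be the affine map that agrees with $\nabla_xf(x,\cdot)$ at these points. Then, for every $h\in\cH^*$, every $i$ and $\mu_1$-a.e.\ $x\in S_1$, the matrix $DT_i(x)$ is invertible and
\[
A_h(x,T_i(x))=\big(D_y\nabla_xf(x,T_i(x))-D\ell_x\big)^{\top}DT_i(x)^{-1}.
\]
\end{proposition}

Now let $d=1$ and let $\mu_1$ have a density $\rho_1$. A set in $\R^2$ is left-monotone if it contains no points $(x,y^-),(x,y^+),(x',y')$ with $x<x'$ and $y^-<y'<y^+$. By \cite[Theorem 1.5 and Corollary 1.6]{BJ}, exactly one martingale coupling $\nu$ is concentrated on a left-monotone Borel set. This is the \emph{left-curtain coupling}, and $\nu_x$ is carried by two points $T_-(x)\le x\le T_+(x)$. On the set $S_0$ where $\nu_x=\delta_x$ we take $T_\pm(x)=x$. On $S_1=S\setminus S_0$ one has $\nu_x(\{T_\pm\})=|T_\mp-x|/(T_+-T_-)$.

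\begin{theorem}\label{thm:lc}
Let $f\in C^3(\R^2)$ with $f_{xyy}>0$, and let $\nu$ be the left-curtain coupling. Then $\cQ^*=\{\nu\}$, and the following holds for every $h\in\cH^*$.
\begin{itemize}
\item[(a)] For $\mu_1$-a.e.\ $x\in S_1$, with $T_\pm'$ the approximate derivatives,
\begin{equation}\label{eq:split}
A_h(x,T_\pm)=\frac1{T_\pm'}\Big(f_{xy}(x,T_\pm)-\frac{f_x(x,T_+)-f_x(x,T_-)}{T_+-T_-}\Big)>0 .
\end{equation}
In particular $\fc>0$ for the $L^p$ penalties.
\item[(b)] Suppose that $\rho_1\ne\rho$ holds $\mu_2$-a.e. Then $\mu_1$-a.e.\ $x\in S_0$ equals $T_-(x')$ for some $x'\in S_1$ at which \eqref{eq:split} holds, and
\begin{equation}\label{eq:stay}
A_h(x,x)=A_h(x',x)+f_{yy}(x',x)-f_{yy}(x,x).
\end{equation}
Hence $J(\nu,h)$ does not depend on $h$, and $\fc$ is given by \eqref{eq:J}, \eqref{eq:split} and \eqref{eq:stay}.
\item[(c)] Suppose in addition that $\rho_1$ and $\rho$ are bounded, and that there is a finite set $\cN$ such that $\rho_1-\rho$ is a.e.\ nonnegative or a.e.\ nonpositive on each component of $\R\setminus\cN$. Then Condition (G) holds.
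\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

Both examples are martingale transport problems with $\theta=P$.

\subsection{Splitting along a simplex}\label{sec:simplex}

Let $z_0,\dots,z_d\in\R^d$ be affinely independent, with $\sum\omega_iz_i=0$ for weights $\omega_i>0$ of sum one. Let $c\in C^2(\R^d)$ be nonnegative, vanish exactly at the $z_i$, and have positive definite Hessians there. Let $\mu_1$ have a bounded density and a ball as its support. Put $\mu_2=\mu_1*\sum\omega_i\delta_{z_i}$ and $f(x,y)=-c(y-x)$.

A convex function with the same integral under both marginals is affine on almost every simplex $x+\operatorname{conv}\{z_0,\dots,z_d\}$, $x\in S$, and hence on $\Omega$. So Assumption \ref{ass:irr} holds. The only optimizer is $\nu_x=\sum\omega_i\delta_{x+z_i}$, and $h=0$ satisfies Condition (G). Proposition \ref{prop:hess} applies with $\ell_x=0$ and gives
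\[
\fc=\sum_{i=0}^d\omega_i\int F\bigg(\frac{\omega_i\sqrt{\det D^2c(z_i)}}{(2\pi)^{d/2}\rho(x+z_i)}\bigg)\,\mu_1(dx).
\]

In \cite[Section 4.3]{EK}, the marginals are uniform on $[-1,1]$ and $[-2,2]$, and $f=-|y-x|^k$ with $k>2$. Adding an element of $\cH$ to $f$ does not change the error, so we may take $c(z)=|z|^k-\frac k2z^2+\frac k2-1$. Then $c''(\pm1)=k(k-2)$, and
\[
\phi(f)-\phi_{\theta,\gamma}(f)=
\begin{cases}
\frac3{10}\big(9k(k-2)\big)^{1/3}\gamma^{-2/3}+o(\gamma^{-2/3})&\text{for }\beta(t)=t_+^2/2,\\[1mm]
\frac1{2\gamma}\log\big(2k(k-2)\gamma/\pi\big)+o(\gamma^{-1})&\text{for }\beta(t)=\exp(t-1).
\end{cases}
\]
The experiments in \cite{EK} suggested that doubling $\gamma$ roughly halves the $L^2$ error. The asymptotic factor is in fact $2^{2/3}\approx1.59$.

\subsection{The maximization over hedges is needed}\label{sec:max}

Let $m$ be the probability measure on $[0,1]$ with density proportional to $\exp(x)$, and let $\mathcal U$ denote uniform distributions. Put
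\[
\mu_1=\tfrac12m+\tfrac12\,\mathcal U([2,3]),\qquad\mu_2=\tfrac12m+\tfrac14\,\mathcal U([-3,-2])+\tfrac14\,\mathcal U([7,8]).
\]
Let $f=-(y-x)^2$ for $x\in[0,1]$ and $f=-((y-x)^2-25)^2$ for $x\in[2,3]$. Assumption \ref{ass:irr} holds as before. The only optimizer $\nu$ keeps $[0,1]$ in place and sends $x\in[2,3]$ to $x\pm5$. The hedge $h=0$ is optimal, and $A_0>0$ holds $\nu$-a.s.

For $v\in C_c^\infty((0,1))$ with $|v''|\le1$, the hedge $h=v(y)-v(x)-v'(x)(y-x)$ is optimal too. For $p=2$ there are constants $c_1,c_2>0$ such that
\[
J(\nu,h)=c_1+c_2\int_0^1\exp(x/3)\,\big(2+v''(x)\big)^{1/3}\,dx .
\]
The derivative at $0$ in the direction $v$ is a positive multiple of $\int_0^1\exp(x/3)v(x)\,dx$. Therefore $\fc>J(\nu,0)$.

\section{Proofs}\label{sec:proofs}

We take $\gamma\ge1$, and $C$ denotes constants that do not depend on $\gamma$. Let $\Phi(t)=\beta^*(t)/t$, that is, $\Phi(t)=t^{q-1}/q$ or $\Phi(t)=\log t$. For the $L^p$ penalty put $\delta=\gamma^{-\alpha/2}$ and $l_\gamma=0$. For the exponential penalty put $\delta=\gamma^{-1/2}$ and $l_\gamma=\frac d2\log\gamma$. In both cases
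\begin{equation}\label{eq:scale}
\gamma^{-1}\Phi(t)=\delta^2\big(\Phi(\delta^dt)+l_\gamma\big),
\end{equation}
and \eqref{eq:main} says that
\[
\cE_\gamma:=\delta^{-2}\big(\phi(f)-\phi_{\theta,\gamma}(f)\big)-l_\gamma
\]
tends to $\fc$. By the Gram--Schmidt procedure, whose coefficients are continuous in $x$, we may assume that the components of $a(x,\cdot)$ are orthonormal in $L^2(\mu_2)$, still with $a_1=1$. This changes neither $\cH$ nor $\cH^*$.

\subsection{Auxiliary results}

We first identify $F$ as the value of a local problem. A \emph{kernel} is an even, bounded, compactly supported probability density $\kappa$ on $\R^d$. For a positive semidefinite matrix $A$ and $s\ge0$, let
\[
\Lambda_\kappa(A,s)=\int\Big(\tfrac12z\cdot Az+\Phi\big(s\kappa(z)\big)\Big)\kappa(z)\,dz,\qquad\tau=s\,(2\pi)^{-d/2}\sqrt{\det A}.
\]

\begin{lemma}\label{lem:local}
There is a continuous function $\bar t$ on $(0,\infty)$ such that, whenever $\tau>0$,
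\begin{equation}\label{eq:local}
F(\tau)=\bar t(\tau)-\frac1s\int\beta\big(\bar t(\tau)-\tfrac12z\cdot Az\big)\,dz .
\end{equation}
Moreover, there are kernels $\kappa_1,\kappa_2,\dots$ such that $\inf_j\Lambda_{\kappa_j}(A,s)\le F(\tau)$ for all $(A,s)$.
\end{lemma}

\begin{proof}
Let $\tau>0$. The quantity $s^{-1}\int\beta(t-\frac12z\cdot Az)\,dz$ equals $\tau^{-1}t_+^{\sigma+1}\Gamma(p)/\Gamma(\sigma+2)$ for the $L^p$ penalty, and $\tau^{-1}\exp(t-1)$ for the exponential penalty. Its derivative in $t$ equals one at $\bar t=(\tau\Gamma(\sigma+1)/\Gamma(p))^{1/\sigma}$ and at $\bar t=1+\log\tau$, respectively. Substitution gives \eqref{eq:local}.

By the choice of $\bar t$, the function $\kappa=s^{-1}\beta'(\bar t-\frac12z\cdot Az)$ is a probability density. The equality case of Young's inequality gives $\Lambda_\kappa(A,s)=F(\tau)$. Truncating $\kappa$ in the Gaussian case, we get $\inf_\kappa\Lambda_\kappa(A,s)\le F(\tau)$, with the infimum taken over kernels. This extends to $\tau=0$, because $\Lambda_\kappa(A,s)\le\Lambda_\kappa(A+\eta\id,s+\eta)$ for $\eta>0$. Finally, the $\Lambda_\kappa$ are continuous $[-\infty,\infty)$-valued functions on a separable metric space. By Lindel\"of's theorem, a countable subfamily has the same infimum.
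\end{proof}

Next comes an error bound in the spirit of Hoffman \cite{Hoffman}. Write $\mu_0=n_0P$ with $c_0\le n_0\le1/c_0$ and $c_0>0$. Let $\cM$ be the set of probability measures $\nu=nP$ with second marginal $\mu_2$. For such $\nu$ put
\[
b(x)=\int(n-n_0)(x,y)\,a(x,y)\,\mu_2(dy),\qquad\Delta(\nu)=\int|b|\,d\mu_1+\Big|\int e\,d(\nu-\mu_0)\Big| .
\]
The function $\Delta$ is bounded on $\cM$, and $\nu\in\cM$ belongs to $\cQ$ if and only if $\Delta(\nu)=0$.

\begin{lemma}\label{lem:repair}
There is a constant $C$ such that for every $\nu=nP\in\cM$ there is $\nu'=n'P\in\cQ$ with $n'\le n+C$ and $\int|n'-n|\,dP\le C\Delta(\nu)$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(\nu)$.

1) We first correct the conditional moments. Let $t(x)=\min\{1,\|a\|_\infty|b(x)|/c_0\}$ and
\[
n_1=(1-t)(n-b\cdot a)+tn_0 .
\]
Since $(1-t)|b\cdot a|\le c_0t$, we have $0\le n_1\le n+2t/c_0$. Since $\int n(x,y)\,\mu_2(dy)\le1+|b(x)|$, we have $\int|n_1-n|\,dP\le\int t\,(3+|b|)\,d\mu_1\le C\Delta$. By orthonormality,
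\begin{equation}\label{eq:n1}
\int(n_1-n_0)(x,y)\,a(x,y)\,\mu_2(dy)=0\quad\text{for $\mu_1$-a.e.\ }x.
\end{equation}
The remaining defects are $s(y)=\int(n_1-n_0)(x,y)\,\mu_1(dx)$ and $\zeta=\int(n_1-n_0)e\,dP$. They satisfy
\[
-1\le s\le C\Delta,\qquad\int|s|\,d\mu_2+|\zeta|\le C\Delta .
\]

2) We remove these defects while keeping \eqref{eq:n1}. Consider the orthogonal projection on $L^2(P)$ given by $\Pi_au(x,y)=a(x,y)\cdot\int a(x,y')u(x,y')\,\mu_2(dy')$. Define
\[
T\colon L^2(\mu_2)\times\R^M\to L^2(P),\qquad T(w,\lambda)=(\id-\Pi_a)(w+\lambda\cdot e).
\]
If $\Pi_au=0$, then $T^*u=(\int u\,d\mu_1,\int ue\,dP)$. We regard the domain of $T$ as the $L^2$ space over the disjoint union of $B$ and $\{1,\dots,M\}$. Then $T^*T=\id-K$, where $K$ is a self-adjoint integral operator with a bounded kernel. On $B\times B$, this kernel is $\int a(x,y)\cdot a(x,y')\,\mu_1(dx)$. So $K$ is compact on $L^2$ and bounded from $L^1$ to $L^\infty$.

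If $(w,\lambda)\in\ker(\id-K)=\ker T$, then $w$ is bounded and $w+\lambda\cdot e=g\cdot a$ for a bounded $g$. By \eqref{eq:n1}, the vector $\xi=(s,\zeta)$ is therefore orthogonal to $\ker(\id-K)$, and so is $K\xi$. The Fredholm alternative gives $\xi'$ with $(\id-K)\xi'=K\xi$ and $\|\xi'\|_2\le C\|K\xi\|_2\le C\Delta$. From $\xi'=K(\xi+\xi')$ we get $\|\xi'\|_\infty\le C\Delta$. The function $u=T(\xi+\xi')$ satisfies
\[
\Pi_au=0,\qquad T^*u=\xi,\qquad|u-s|\le C\Delta,
\]
where the last bound uses $|\Pi_as|\le C\int|s|\,d\mu_2$. Hence $n_2=n_1-u$ satisfies all linear constraints that define $\cQ$. Moreover, $-C_1\Delta\le n_2\le n+C$ for a constant $C_1$, and $\int|n_2-n|\,dP\le C\Delta$.

3) With $\eta=\min\{1,C_1\Delta/c_0\}$, the density $n'=(1-\eta)n_2+\eta n_0$ is nonnegative and has the required properties.
\end{proof}

This yields almost optimal hedges for the penalized problem, with bounds that are uniform in $\gamma$.

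\begin{lemma}\label{lem:hedge}
There are constants $R,L$ and functions $h_\gamma=v_\gamma+k_\gamma$, where $k_\gamma=g_\gamma\cdot a+\lambda_\gamma\cdot e$ with $g_\gamma$ Borel and $|g_\gamma|,|\lambda_\gamma|\le R$, such that the following holds with $U_\gamma=\delta^{-2}(f-h_\gamma)-l_\gamma$.
\begin{itemize}
\item[(a)] The functions $v_\gamma\colon B\to\R$ are uniformly bounded and uniformly Lipschitz. Both $W_\gamma=v_\gamma+L|y|^2/2$ and $\psi_\gamma=f-k_\gamma+L|y|^2/2$ are convex in $y$.
\item[(b)] For every $y\in B$ and every bounded probability density $n$ with respect to $\mu_1$,
\[
\int U_\gamma(x,y)\,n(x)\,\mu_1(dx)\le\int\Phi\Big(\frac{\delta^dn(x)}{r(x,y)}\Big)n(x)\,\mu_1(dx).
\]
\item[(c)] $\int h_\gamma\,d\mu_0\le\phi_{\theta,\gamma}(f)+o(\delta^2)$. Hence $\cE_\gamma\le\int U_\gamma\,d\nu+o(1)$ for every $\nu\in\cQ^*$.
\end{itemize}
\end{lemma}

\begin{proof}
1) We show that, for some $R$ independent of $\gamma$,
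\begin{equation}\label{eq:exact}
\sup_{\nu\in\cM}\Big\{\int f\,d\nu-\frac1\gamma\cI(\nu)-R\Delta(\nu)\Big\}\le\phi_{\theta,\gamma}(f)+o(\delta^2).
\end{equation}
By comparison with $\mu_0$, it suffices to consider $\nu$ with $\cI(\nu)\le C\gamma$, where $C$ does not depend on $R$. Take $\nu'$ from Lemma \ref{lem:repair}, and let $m,m'$ be the $\theta$-densities of $\nu,\nu'$. Then $m'\le m+C$ and $\int|m'-m|\,d\theta\le C\Delta$.

For the $L^p$ penalty, $\beta^*(m')-\beta^*(m)\le(m'-m)^+(m+C)^{q-1}$. The inequalities of H\"older and Young give
\[
\gamma^{-1}\big(\cI(\nu')-\cI(\nu)\big)\le C\gamma^{-1}\Delta^{1/q}\gamma^{1/p}\le\Delta+C\gamma^{1-p}.
\]
Here $\gamma^{1-p}=\delta^{2\sigma}=o(\delta^2)$. For the exponential penalty, the bound $-\log t\le t^{-1/2}$ gives
\[
\beta^*(m')-\beta^*(m)\le(m'-m)^+\big(1+\log^+(m+C)\big)+2|m'-m|^{1/2}.
\]
Since $\int m\,d\theta=1$, the logarithm is bounded in $L^2(\theta)$. Hence $\gamma^{-1}(\cI(\nu')-\cI(\nu))\le C\gamma^{-1}\Delta^{1/2}\le\Delta+C\gamma^{-2}$. In both cases $|\int f\,d(\nu'-\nu)|\le C\Delta$, and \eqref{eq:exact} follows from \eqref{eq:EK}.

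2) One has $-R\Delta(\nu)=\min_k\int k\,d(\mu_0-\nu)$, where $k=g\cdot a+\lambda\cdot e$ and $(g,\lambda)$ runs through the weak$^*$ compact set $\{|g|\le R,|\lambda|\le R\}$ in $L^\infty(\mu_1;\R^N)\times\R^M$. We apply the minimax theorem (A2) to this set and to $\cM\cap\{\cI<\infty\}$. It gives $k_\gamma$ with
\begin{equation}\label{eq:minimax}
\int k_\gamma\,d\mu_0+\sup_{\nu\in\cM}\Big\{\int(f-k_\gamma)\,d\nu-\frac1\gamma\cI(\nu)\Big\}\le\phi_{\theta,\gamma}(f)+o(\delta^2).
\end{equation}
For $y\in B$ define
\[
v_\gamma(y)=\sup_n\int\Big((f-k_\gamma)(x,y)-\frac1\gamma\Phi\Big(\frac{n(x)}{r(x,y)}\Big)\Big)n(x)\,\mu_1(dx),
\]
where $n$ runs through the bounded probability densities with respect to $\mu_1$. Then (b) follows from \eqref{eq:scale}.

The $v_\gamma$ are uniformly bounded: from below by the choice $n=1$, and from above because $\beta^*$ is bounded below. For the $L^p$ penalty, comparison with $n=1$ shows that only densities with $\int n^q\,d\mu_1\le C\gamma$ matter. With this restriction, and without any restriction for the exponential penalty, the functions of $y$ in the supremum have first and second derivatives bounded uniformly in $n$ and $\gamma$. This proves (a).

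Countably many densities $n_1,n_2,\dots$ suffice in the supremum. Choosing for each $y$ the best of the first $j$ defines an element of $\cM$. Letting $j\to\infty$ shows that $\int v_\gamma\,d\mu_2$ is at most the supremum in \eqref{eq:minimax}. This is the first claim in (c). The second follows from $\int h_\gamma\,d\nu=\int h_\gamma\,d\mu_0$ for $\nu\in\cQ$.
\end{proof}

The last lemma allows us to discard sets of small mass.

\begin{lemma}\label{lem:ui}
The functions $M_\gamma(x)=\max_{y\in B}U_\gamma(x,y)^+$, $\gamma\ge1$, are uniformly $\mu_1$-integrable.
\end{lemma}

\begin{proof}
As $M_\gamma\le C\delta^{-2}$, it suffices to consider levels $1\le t\le C\delta^{-2}$. For fixed $y$, apply Lemma \ref{lem:hedge}(b) to the normalized indicator of $\{U_\gamma(\cdot,y)\ge t\}$. This gives
\begin{equation}\label{eq:tail}
\mu_1\big(U_\gamma(\cdot,y)\ge t\big)\le C\delta^d/\Phi^{-1}(t).
\end{equation}
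Let $C_2$ bound all $|\nabla_y\psi_\gamma|$. Consider the pairs $(y,\xi)$ such that $y\in B$, $|\xi|\le C_2$ and $\xi$ is a subgradient of $W_\gamma\colon B\to\R$ at $y$. Choose a maximal family $\mathcal G$ of such pairs whose sums $y+\xi$ are $\delta\sqrt t$-separated. It has at most $C\delta^{-d}t^{-d/2}$ elements.

Given $x$, let $y_0$ maximize $(f-h_\gamma)(x,\cdot)=\psi_\gamma(x,\cdot)-W_\gamma$ over $B$. By convexity of $\psi_\gamma(x,\cdot)$, the vector $\xi_0=\nabla_y\psi_\gamma(x,y_0)$ is a subgradient of $W_\gamma$ at $y_0$. So there is $(y_1,\xi_1)\in\mathcal G$ with $|(y_1-y_0)+(\xi_1-\xi_0)|\le\delta\sqrt t$. The two subgradient inequalities give
\[
(f-h_\gamma)(x,y_0)-(f-h_\gamma)(x,y_1)\le(\xi_1-\xi_0)\cdot(y_1-y_0)\le\delta^2t .
\]
Thus $M_\gamma(x)\ge2t$ implies $U_\gamma(x,y_1)\ge t$ for some $(y_1,\xi_1)\in\mathcal G$. By \eqref{eq:tail},
\[
\mu_1(M_\gamma\ge2t)\le Ct^{-d/2}/\Phi^{-1}(t).
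\]
The right side is at most $Ct^{-\sigma}$ for the $L^p$ penalty and at most $C\exp(-t)$ for the exponential penalty. Both bounds are integrable at infinity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

1) \emph{Compactness.} By Lemmas \ref{lem:hedge}(c) and \ref{lem:ui}, $\limsup\cE_\gamma<\infty$. Since $\phi_{\theta,\gamma}(f)\le\int f\,d\nu_\gamma\le\phi(f)$, all cluster points of $(\nu_\gamma)$ lie in $\cQ^*$. Every sequence $\gamma\to\infty$ has a subsequence along which
\[
\nu_\gamma\to\nu^*\text{ weakly},\qquad v_\gamma\to v^*\text{ uniformly},\qquad g_\gamma\to g^*\text{ weak}^*,\qquad\lambda_\gamma\to\lambda^* .
\]
In Steps 1--3, limits in $\gamma$ are taken along this subsequence. Put $k^*=g^*\cdot a+\lambda^*\cdot e$ and $h^*=v^*+k^*$. The function $W=v^*+L|y|^2/2$ is convex.

Multiplying Lemma \ref{lem:hedge}(b) by $\delta^2$ and passing to the limit gives $\int(f-h^*)(x,y)n(x)\,\mu_1(dx)\le0$ for all $y$ and $n$. By continuity in $y$, we get $h^*(x,\cdot)\ge f(x,\cdot)$ for a.e.\ $x$, and hence $\int h^*\,d\mu_0\ge\phi(f)$. Lemma \ref{lem:hedge}(c) gives the reverse inequality. So $h^*\in\cH^*$.

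\medskip
2) \emph{Upper bound.} We prove that
\begin{equation}\label{eq:upper}
\limsup\cE_\gamma\le J(\nu,h^*)\qquad\text{for every }\nu\in\cQ^* .
\end{equation}
Fix $\nu$ and $\eta\in(0,1/2)$. Write $A=A_{h^*}$, $s=\nu_x(\{y\})/(r\rho)$ and $F_\eta=\max\{F(\tau_{\nu,h^*}),-1/\eta\}+\eta\in L^1(\nu)$. Let $j(x,y)$ be the first index $j$ with $\Lambda_{\kappa_j}(A,s)<F_\eta$ at $(x,y)$. It exists $\nu$-a.s.\ by Lemma \ref{lem:local}. Let $\rho^{(i)}$ be the Lebesgue density of the second marginal of $1_{\{j=i\}}\nu$, so that $\sum_i\rho^{(i)}=\rho$ a.e.

By the theorems of Egorov and Lusin, there are $i_0\in\mathbb N$ and a compact set $K\subset\supp\mu_2$ with $\mu_2(K)\ge1-\eta$ such that
\begin{itemize}
\item the restrictions of $\rho^{(1)},\dots,\rho^{(i_0)}$ to $K$ are continuous,
\item $\bar\rho:=1_K\sum_{i\le i_0}\rho^{(i)}\ge(1-\eta)\rho>0$ on $K$,
\item the singular part of the distributional Hessian of $W$ does not charge $K$.
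\end{itemize}
The set $G=\{(x,y):j(x,y)\le i_0,\ y\in K\}$ satisfies $\nu(G)\ge1-2\eta$.

Let $(X,Y)$ have law $\nu$, and write $G$ also for the event $\{(X,Y)\in G\}$. Given $(X,Y)$, let $Z$ have density $\kappa_{j(X,Y)}$, and put $Y_\delta=Y+\delta Z$. On $G$, the variable $Z$ is bounded, so $Y_\delta\in B$ for large $\gamma$. We decompose
\begin{equation}\label{eq:three}
\begin{split}
\int U_\gamma\,d\nu={}&\E[1_{G^c}U_\gamma(X,Y)]+\delta^{-2}\,\E\big[1_G\big((h_\gamma-f)(X,Y_\delta)-(h_\gamma-f)(X,Y)\big)\big]\\
&+\E[1_GU_\gamma(X,Y_\delta)].
\end{split}
\end{equation}

\emph{First term.} By Lemma \ref{lem:ui}, it is at most $\E[1_{G^c}M_\gamma(X)]\le\varpi(\eta)$, where $\varpi$ does not depend on $\gamma$ and $\varpi(\eta)\to0$ as $\eta\to0$.

\emph{Second term.} Recall that $h_\gamma-f=W_\gamma-\psi_\gamma$. The Hessians $D_y^2\psi_\gamma(x,\cdot)$ are equicontinuous, uniformly in $x$ and $\gamma$, and $Z$ is conditionally centered. Taylor's formula and the weak$^*$ convergence of $g_\gamma$ give
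\[
\delta^{-2}\,\E\big[1_G\big(\psi_\gamma(X,Y_\delta)-\psi_\gamma(X,Y)\big)\big]\to\tfrac12\E\big[1_G\,Z\cdot\big(D_y^2(f-k^*)(X,Y)+L\id\big)Z\big].
\]
The contribution of $W_\gamma$ is the sum over $i\le i_0$ of
\[
\int_K\rho^{(i)}(y)\,\delta^{-2}\int\big(W_\gamma(y+\delta z)-W_\gamma(y)\big)\kappa_i(z)\,dz\,dy .
\]
The inner integral is nonnegative by Jensen's inequality. So the expression can only increase if $1_K\rho^{(i)}$ is replaced by a smooth majorant $\chi$ with compact support in the interior of $B$. Moving the difference onto $\chi$ and using $W_\gamma\to W$ uniformly, we find that its upper limit is at most
\[
\frac12\int W\tr(\Sigma_iD^2\chi)\,dy=\frac12\int\chi\,d\tr(\Sigma_i\mathbf D^2W).
\]
Here $\Sigma_i$ is the covariance matrix of $\kappa_i$ and $\mathbf D^2W$ is the distributional Hessian. The function $1_K\rho^{(i)}$ is bounded and upper semicontinuous. It is therefore the pointwise limit of such majorants, uniformly bounded and with a common compact support. On $K$ the measure $\mathbf D^2W$ has density $D^2W$. Altogether, the upper limit of the second term in \eqref{eq:three} is at most $\frac12\E[1_G\,Z\cdot A(X,Y)Z]$.

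\emph{Third term.} The law of $(X,Y_\delta)$ on the event $G$ has the $\mu_1\otimes dy$-density
\[
m_\delta(x,y)=\delta^{-d}\int1_G(x,y')\,\kappa_{j(x,y')}\Big(\frac{y-y'}\delta\Big)\,\nu_x(dy'),
\]
and $\delta^dm_\delta$ is bounded uniformly in $\delta$. Since the kernels have compact support, dominated convergence gives, a.s.\ on $G$,
\[
\delta^dm_\delta(X,Y_\delta)\to\nu_X(\{Y\})\,\kappa_{j(X,Y)}(Z).
\]
The function $\rho_\delta=\int m_\delta(x,\cdot)\,\mu_1(dx)$ is a sum of mollifications of the functions $1_K\rho^{(i)}$, so it tends to $\bar\rho$ in $L^1(dy)$. On $G$, the pair $(Y,Z)$ has a bounded density with compact support. By continuity of translations in $L^1$, we conclude that $\rho_\delta(Y_\delta)\to\bar\rho(Y)$ in probability on $G$.

Let $G_\delta=G\cap\{\rho_\delta(Y_\delta)\ge\frac12\min_K\bar\rho\}$. The probability of $G\setminus G_\delta$ tends to zero. By Lemma \ref{lem:ui}, this event contributes at most $o(1)$. On $G_\delta$ we condition on $Y_\delta=y$ and use Lemma \ref{lem:hedge}(b) with $n=m_\delta(\cdot,y)/\rho_\delta(y)$. This gives
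\[
\E[1_{G_\delta}U_\gamma(X,Y_\delta)]\le\E\Big[1_{G_\delta}\Phi\Big(\frac{\delta^dm_\delta(X,Y_\delta)}{r(X,Y_\delta)\rho_\delta(Y_\delta)}\Big)\Big].
\]
The argument of $\Phi$ is bounded uniformly in $\gamma$ and converges in probability. By Fatou's lemma and $\bar\rho\ge(1-\eta)\rho$ on $K$, the upper limit of the third term is at most $\E[1_G\Phi(s\kappa_j(Z)/(1-\eta))]$, where $s$ and $j$ are evaluated at $(X,Y)$.

Adding the three bounds and using the choice of $j$, we obtain
\[
\limsup\int U_\gamma\,d\nu\le\varpi(\eta)+
\begin{cases}
(1-\eta)^{1-q}\int_GF_\eta\,d\nu&\text{for the $L^p$ penalty},\\
\int_GF_\eta\,d\nu-\log(1-\eta)&\text{for the exponential penalty}.
\end{cases}
\]
For $\eta\le\eta_0$ we have $F_\eta\le F_{\eta_0}$. Letting $\eta\to0$ and then $\eta_0\to0$, Lemma \ref{lem:hedge}(c) yields \eqref{eq:upper}.

\medskip
3) \emph{Lower bound.} We prove that
\begin{equation}\label{eq:lower}
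\liminf\cE_\gamma\ge J(\nu^*,h)\qquad\text{for every }h\in\cH^* .
\end{equation}
For the exponential penalty we may assume that $J(\nu^*,h)>-\infty$, and also that $h$ itself has the property in Condition (G). To see the latter, let $h_0$ have this property and put $h^\epsilon=(1-\epsilon)h+\epsilon h_0\in\cH^*$. Then $h^\epsilon$ has the property because $h^\epsilon-f\ge\epsilon(h_0-f)$. Moreover $J(\nu^*,h^\epsilon)\ge J(\nu^*,h)+\frac d2\log(1-\epsilon)$, because $A_{h^\epsilon}\ge(1-\epsilon)A_h$.

Put $V=h-f$, $\tau=\tau_{\nu^*,h}$ and $\Xi_\gamma=\delta^{-2}V+\Phi(\delta^d\,d\nu_\gamma/d\theta)$. By \eqref{eq:EK} and \eqref{eq:scale}, $\cE_\gamma=\int\Xi_\gamma\,d\nu_\gamma$. For bounded Borel functions $t$ and $\chi\ge0$, Young's inequality gives
\begin{equation}\label{eq:young}
\int\chi\,\Xi_\gamma\,d\nu_\gamma\ge\int\chi t\,d\nu_\gamma-\delta^{-d}\int\chi\,\beta(t-\delta^{-2}V)\,d\theta .
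\end{equation}

For large $n\in\mathbb N$, let $G_n$ be the Borel set of $(x,y)\in S\times\supp\mu_2$ such that
\begin{itemize}
\item $y$ is a Lebesgue point of $\rho$ with $\rho(y)>0$, and $\mu_2(\{|\cdot-y|\le u\})\le nu^d$ for all $u>0$,
\item $V(x,y)=0$, the function $V(x,\cdot)$ has a second order expansion at $y$, and $V(x,y+z)\ge|z|^2/n$ for $|z|\le1/n$,
\item $\nu^*_x(\{y\})\ge1/n$ and $1/n\le\tau(x,y)\le n$.
\end{itemize}
These sets increase to $\{\tau>0\}$ up to a $\nu^*$-null set. Each $x$-section of $G_n$ has at most $n$ points, at mutual distances larger than $1/n$.

Let $\eta\le1/(2n)$. For $(x,y)\in G_n$ and $|z|<\eta$, put
\[
\chi(x,y+z)=1-|z|/\eta,\qquad t(x,y+z)=\bar t(\tau(x,y)),
\]
and let $\chi=t=0$ elsewhere. These functions are bounded, and they are Borel by the Lusin--Novikov theorem. Both $\chi$ and $\chi t$ are continuous in the second variable. By (A3), their integrals under $\nu_\gamma$ converge to those under $\nu^*$.

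A point $(x,y)\in G_n$ contributes to the inner integral of the last term in \eqref{eq:young} the amount
\[
\int_{|z|<\eta/\delta}\beta\big(t(x,y)-\delta^{-2}V(x,y+\delta z)\big)\,(\chi r\rho)(x,y+\delta z)\,dz .
\]
The first factor is at most $C_n\exp(-|z|^2/n)$, and it converges locally uniformly to $\beta(t(x,y)-\frac12z\cdot A_h(x,y)z)$. The second factor converges to $r(x,y)\rho(y)$ in $L^1_{\rm loc}(dz)$, and its integral over $\{|z|\le u\}$ is at most $Cnu^d$. So the amount is bounded uniformly in $(x,y)$ and $\gamma$. By \eqref{eq:local}, it converges to $\nu^*_x(\{y\})\,(t-F(\tau))(x,y)$. Summing over the section and integrating in $x$, we get
\begin{equation}\label{eq:bulk}
\liminf\int\chi\,\Xi_\gamma\,d\nu_\gamma\ge\int\chi t\,d\nu^*-\int_{G_n}\big(t-F(\tau)\big)\,d\nu^* .
\end{equation}
As $\eta\to0$, the right side tends to $\int_{G_n}F(\tau)\,d\nu^*$, which in turn tends to $J(\nu^*,h)$ as $n\to\infty$. For the $L^p$ penalty we have $\Xi_\gamma\ge0$, and \eqref{eq:lower} follows.

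For the exponential penalty, apply \eqref{eq:young} once more, with $1-\chi$ in place of $\chi$ and with $t=\log\epsilon-\log^+Z_\gamma(x)$ for some $\epsilon\in(0,1)$. This gives
\begin{equation}\label{eq:rest}
\int(1-\chi)\,\Xi_\gamma\,d\nu_\gamma\ge\int(1-\chi)\big(\log\epsilon-\log^+Z_\gamma\big)\,d\nu_\gamma-C\epsilon .
\end{equation}
The first marginal of $(1-\chi)\nu_\gamma$ is at most $\mu_1$. Its mass converges to a number at most $\nu^*(G_n^c)$, and $\nu^*(G_n^c)\to0$ because $J(\nu^*,h)>-\infty$. By uniform integrability, for all large $n$ and all $\eta\le1/(2n)$, the lower limit of the right side of \eqref{eq:rest} is at least $-(C+1)\epsilon$. Together with \eqref{eq:bulk}, this proves \eqref{eq:lower}. Taking $\chi=0$ in \eqref{eq:rest} also shows that $\cE_\gamma$ is bounded below. For the $L^p$ penalty, $\cE_\gamma\ge0$.

\medskip
4) \emph{The limit.} By Steps 2 and 3, along the subsequence,
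\[
\sup_{h\in\cH^*}J(\nu^*,h)\le\liminf\cE_\gamma\le\limsup\cE_\gamma\le\inf_{\nu\in\cQ^*}J(\nu,h^*).
\]
The left side is at least $J(\nu^*,h^*)$ and the right side is at most $J(\nu^*,h^*)$. So $(\nu^*,h^*)$ is a saddle point, and $\cE_\gamma$ tends to its value $\fc$. This value is finite and does not depend on the subsequence. This proves \eqref{eq:main} and the statement on cluster points.

\medskip
5) \emph{Selection.} Now let $(\nu^*,h^*)$ be any saddle point with $\tau_{\nu^*,h^*}>0$ $\nu^*$-a.s., and let $\nu$ be a cluster point of $(\nu_\gamma)$. By Step 4, $J(\nu,h^*)\le\fc$. So both $\nu$ and $\nu^*$ minimize $J(\cdot,h^*)$ on the convex set $\cQ^*$. Write $\tau_{\nu',h^*}=\nu'_x(\{y\})\,w(x,y)$, where $w$ does not depend on $\nu'$. For every $\nu'\in\cQ^*$, the number $J(\nu',h^*)\ge\fc$ is finite, and hence
\[
J(\nu',h^*)=\int\sum_{y:\,w(x,y)>0}\nu'_x(\{y\})\,F\big(\nu'_x(\{y\})\,w(x,y)\big)\,\mu_1(dx)
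\]
with absolute convergence. The map $u\mapsto uF(uw)$ is strictly convex for $w>0$. Therefore, for a.e.\ $x$, the measures $\nu_x$ and $\nu_x^*$ have the same atoms in $\{w(x,\cdot)>0\}$, with the same masses. These atoms carry all the mass of $\nu^*_x$, so $\nu=\nu^*$.\qed

\subsection{Proof of Proposition \ref{prop:primal}}

By \eqref{eq:EK}, the function
\[
H(\gamma)=\gamma\big(\phi(f)-\phi_{\theta,\gamma}(f)\big)=\min_{\nu\in\cQ}\Big\{\gamma\Big(\phi(f)-\int f\,d\nu\Big)+\cI(\nu)\Big\}
\]
is concave, with supergradient $\phi(f)-\int f\,d\nu_\gamma$ at $\gamma$. For $\epsilon\in(0,1)$, therefore,
\[
\frac{H((1+\epsilon)\gamma)-H(\gamma)}{\epsilon\gamma}\le\phi(f)-\int f\,d\nu_\gamma\le\frac{H(\gamma)-H((1-\epsilon)\gamma)}{\epsilon\gamma}.
\]
Insert \eqref{eq:main}, and let $\gamma\to\infty$ and then $\epsilon\to0$. For the exponential penalty, the middle term is $(d/2+o(1))\gamma^{-1}$. For the $L^p$ penalty, it is $((1-\alpha)\fc+o(1))\gamma^{-\alpha}$, and hence $\int f\,d\nu_\gamma-\phi_{\theta,\gamma}(f)=(\alpha\fc+o(1))\gamma^{-\alpha}$. It remains to note that $(1-\alpha)/\alpha=d/(2(p-1))$.\qed

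\subsection{Proof of Lemma \ref{lem:irr}}

Let $X$ have law $\mu_1$ and mean $m$. For $t\in(0,1/2)$, let $X_t$ be obtained by unbiased random rounding of each coordinate of $m+(X-m)/(1-t)$ to a neighbouring point of $t\mathbb Z$. Then $X_t$ takes finitely many values, has mean $m$, and satisfies $|X_t-X|\le Ct$.

We claim that, for some $t$, the law of $X_t$ is dominated by $\mu_2$ in convex order. Otherwise there are convex $\psi_t\colon\R^d\to\R$ with $\E\psi_t(X_t)>\int\psi_t\,d\mu_2$. After subtracting affine functions and rescaling, $\psi_t\ge0=\psi_t(m)$ and $\E\psi_t(X_t)=1$. For each $y$, one has $\psi_t\ge\psi_t(y)$ on a closed half-space that contains $y$. The $\mu_2$-mass of such half-spaces is bounded away from zero when $y$ stays in a compact subset of $\Omega$. So the $\psi_t$ are locally uniformly bounded on $\Omega$. Along a sequence $t\to0$, they converge locally uniformly to a convex $\psi$. As $\mu_2(\Omega)=1$, Fatou's lemma gives $\int\psi\,d\mu_2\le1=\int\psi\,d\mu_1$. Since $\psi(m)=0$, the function $\psi$ is not affine. This contradicts Assumption \ref{ass:irr}.

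Fix such a $t$. By Strassen's theorem, there is $Y$ with law $\mu_2$ and $\E[Y|X_t]=X_t$. We take it conditionally independent of $X$ given $X_t$. Since $X_t$ takes finitely many values, the law $\nu$ of $(X,Y)$ has a bounded $P$-density. Moreover $\E[Y|X]=m+(X-m)/(1-t)$. Hence $(1-t)\nu+tP$ is a martingale coupling of the required kind.\qed

\subsection{Proof of Proposition \ref{prop:hess}}

Write $h=u(x)+v(y)+g(x)\cdot y$ and $V=h-f$. We may assume that the density of $\mu_1$ is positive on $S_1$. The image of $\mu_1|_{S_1}$ under $T_i$ is absolutely continuous with respect to $\mu_2$. This has two consequences for a.e.\ $x\in S_1$. First, $DT_i(x)$ is invertible, by the area formula. Second, $v$ is twice differentiable at $T_i(x)$ in the sense of (A1).

Since $V(x,\cdot)$ attains its minimum zero at $T_i(x)$, we have a.e.\ on $S_1$
\[
g=\nabla_yf(\cdot,T_i)-\nabla v(T_i),\qquad u=f(\cdot,T_i)-v(T_i)-g\cdot T_i .
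\]
So $g$ and $u$ are approximately differentiable a.e.\ on $S_1$, and
\begin{equation}\label{eq:Dg}
Dg=\big(D_y\nabla_xf(\cdot,T_i)\big)^\top-A_h(\cdot,T_i)\,DT_i .
\end{equation}
For a.e.\ $x\in S_1$, the function $x'\mapsto V(x',T_i(x))$ is nonnegative on a set of density one at $x$, and it vanishes at $x$. Its approximate gradient at $x$ is therefore zero:
\[
\nabla u(x)+Dg(x)^\top T_i(x)=\nabla_xf(x,T_i(x)),\qquad i=0,\dots,d .
\]
Hence $Dg(x)^\top=D\ell_x$, and \eqref{eq:Dg} gives the claim.\qed

\subsection{Proof of Theorem \ref{thm:lc}}

Fix $h\in\cH^*$ and put $V=h-f$. Let $c=\min_{B\times B}f_{xyy}>0$. For $x<x'$, the function $\psi=V(x',\cdot)-V(x,\cdot)$ is of class $C^2$ and satisfies
\begin{equation}\label{eq:conc}
\psi''\le-c(x'-x).
\end{equation}
Discard the null set of $x$ for which $V(x,\cdot)\ge0$ fails. If $V$ vanished at $(x,y^\pm)$ and $(x',y')$ with $y^-<y'<y^+$, then $\psi(y^\pm)\ge0\ge\psi(y')$, contrary to \eqref{eq:conc}. So $\{V=0\}$ is left-monotone, and $\cQ^*=\{\nu\}$. After discarding another null set, $V(x,T_\pm(x))=0$ for all $x$, and
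\begin{equation}\label{eq:lm}
T_\pm(x')\notin(T_-(x),T_+(x))\qquad\text{whenever }x<x'.
\end{equation}

(a) The sets $\{T_-<b<T_+\}$ with $b$ rational cover $S_1$. By \eqref{eq:lm}, $T_-$ is nonincreasing and $T_+$ is nondecreasing on each of them. So $T_\pm$ are approximately differentiable a.e.\ on $S_1$, and Proposition \ref{prop:hess} gives the formula in \eqref{eq:split}. The bracket does not vanish, because $f_x(x,\cdot)$ is strictly convex. As $A_h\ge0$, it follows that $A_h>0$. Finally $\mu_1(S_1)>0$ because $\mu_1\ne\mu_2$. Hence $\fc\ge J(\nu,h)>0$ for the $L^p$ penalties.

\medskip
(b) The second marginal of $1_{S_1\times B}\,\nu$ has density $\rho-1_{S_0}\rho_1$. This density is positive $\mu_2$-a.e., and $\mu_1|_{S_0}\le\mu_2$. So a.e.\ $x\in S_0$ equals $T_-(x')$ or $T_+(x')$, with $x'$ in any prescribed subset of $S_1$ of full measure. If $x=T_+(x')$, then $(x',x)\cap S_0=\emptyset$ by \eqref{eq:lm}. This is possible for only countably many $x\in S_0$. Thus $x=T_-(x')$ for a.e.\ $x\in S_0$, and \eqref{eq:stay} follows from $A_h=v''-f_{yy}$. For two given hedges, we can choose $x'$ such that \eqref{eq:split} holds for both. So $A_h$ is $\nu$-a.s.\ independent of $h$.

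\medskip
(c) 1) We show that $(T_-(x),x)$ meets $\cN$ for a.e.\ $x\in S_1$. Let $I=(T_-(x),T_+(x))$ and $I_-=(T_-(x),x)$. By \eqref{eq:lm}, no $x'>x$ sends mass into $I$. For $x'<x$, the interval $(T_-(x'),T_+(x'))$ contains no endpoint of $I$. So $\nu_{x'}$ is carried by $\bar I$ if $x'\in I_-$, and by $I^c$ otherwise. Hence $\nu$ transports $\mu_1|_{I_-}$ onto $\mu_2|_I$. Consequently $(\mu_1-\mu_2)|_{I_-}$ and $\mu_2|_{(x,T_+(x))}$ have the same mass and the same first moment.

If $I_-$ does not meet $\cN$, the first of these measures has a sign. Since the two measures lie on opposite sides of $x$, both vanish. Then $\rho_1=\rho$ a.e.\ on $I_-$, which forces $\mu_1(I_-)=\mu_2(I_-)=0$. This happens for only countably many $x\in S$.

2) For a.e.\ $x\in S_0$, take $x'$ as in (b) such that Step 1 applies to it. Then $x'-x\ge\dist(x,\cN)$. Both $V(x,\cdot)$ and $V(x',\cdot)$ are differentiable at $y=x$ and attain the minimum zero there. So \eqref{eq:conc} gives $V(x,y)\ge\frac c2\dist(x,\cN)(y-x)^2$. As $\rho$ is bounded, $Z_\gamma(x)\le C\dist(x,\cN)^{-1/2}$.

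3) For $l\in2^{\mathbb Z}$, the set $\{l\le\dist(\cdot,\cN)<2l\}$ consists of at most $2|\cN|$ intervals. Let $I$ be one of them, let $b$ be its left endpoint, and put $y_0=b-l/2$. By Step 1, after discarding a null set,
\[
T_-(x)\le y_0-l/2,\qquad T_+(x)\ge y_0+l/2\qquad\text{for }x\in I\cap S_1 .
\]
Let $(x,y)$ and $(x',y')$ belong to $E_t=\{V\le t\}\cap((I\cap S_1)\times B)$, with $x<x'$. Then $\psi(T_\pm(x))\ge0$, $\psi(y)\ge-t$ and $\psi(y')\le t$. If $y_0\le y'<y$, apply \eqref{eq:conc} on $[T_-(x),y]$. If $y<y'\le y_0$, apply it on $[y,T_+(x)]$. In both cases
\[
2t\ge\frac c2\,(x'-x)\,|y-y'|\,\frac l2 .
\]
Thus $E_t\cap\{y\ge y_0\}$ meets each line of slope $-1$, and $E_t\cap\{y\le y_0\}$ meets each line of slope $1$, in a set of diameter at most $C\sqrt{t/l}$. Since the densities are bounded and compactly supported, Fubini's theorem gives $P(E_t)\le C\sqrt{t/l}$. Hence
\[
\int_{I\cap S_1}Z_\gamma\,d\mu_1=\gamma^{3/2}\int_0^\infty\exp(-\gamma t)\,P(E_t)\,dt\le Cl^{-1/2}.
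\]

4) Summing over the intervals that meet $S$ and using Step 2, we get $\sup_\gamma\int\dist(\cdot,\cN)Z_\gamma\,d\mu_1<\infty$. Now
\[
\log^+Z_\gamma\le\log^+\big(\dist(\cdot,\cN)Z_\gamma\big)+\log^+\big(1/\dist(\cdot,\cN)\big).
\]
Both terms on the right are bounded in $L^2(\mu_1)$, uniformly in $\gamma$. This proves Condition (G).\qed

\appendix
\section{Standard facts}\label{app}

\begin{itemize}
\item[(A1)] Let $W$ be convex on an open convex subset of $\R^d$. At Lebesgue-a.e.\ point $y$ there is a symmetric matrix $D^2W(y)$ such that
\[
W(y+z)=W(y)+\nabla W(y)\cdot z+\tfrac12z\cdot D^2W(y)z+o(|z|^2),
\]
and all subgradients at $y+z$ equal $\nabla W(y)+D^2W(y)z+o(|z|)$. The distributional Hessian of $W$ is a locally finite positive semidefinite measure, and its absolutely continuous part has density $D^2W$ \cite[Chapter 14]{Villani}. The function $\det D^2W$ is locally integrable \cite[Section 4]{McCann}.
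\item[(A2)] Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. Let $H\colon\mathcal K\times\mathcal C\to\R$ be convex and lower semicontinuous in the first variable and concave in the second. Then $\min_{\mathcal K}\sup_{\mathcal C}H=\sup_{\mathcal C}\min_{\mathcal K}H$ \cite{Fan}.
\item[(A3)] Let $\nu_n\to\nu$ weakly on $S\times B$, where all measures have first marginal $\mu_1$. Then $\int\zeta\,d\nu_n\to\int\zeta\,d\nu$ for every bounded Borel function $\zeta$ that is continuous in $y$. This follows by approximating $x\mapsto\zeta(x,\cdot)$ in $L^1(\mu_1;C(B))$ by continuous maps.
\end{itemize}

\end{document}
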